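\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[title]{appendix}
\usepackage[margin=2.5cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\oy}{\overline{y}_R}
\newcommand{\uy}{\underline{y}_R}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator*{\esssup}{ess\,sup}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Concentration of measure-valued solutions is equivalent\\ to uniqueness for scalar parabolic equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The moment-sum-of-squares hierarchy treats a nonlinear partial differential equation (PDE) through a linear equation on measures, which may have spurious solutions. Lebarb\'e, Flayac, Fourni\'e, Henrion and Korda excluded such solutions for scalar reaction-diffusion equations with a one-sided Lipschitz reaction term and a sufficiently regular solution. We determine the exact condition: all solutions of the measure equation concentrate on one graph if and only if the PDE has a unique bounded weak solution. This holds for scalar quasilinear equations of Leray--Lions type whose reaction term is merely continuous in the state and its gradient, with natural growth. The criterion uses moment identities of all orders, and an example shows that no finite order suffices. Under an Osgood condition two moments are enough, also for systems, and no solution has to be assumed to exist. Finally, for reaction-diffusion equations, non-uniqueness always produces a relaxation gap for these moment identities.
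\end{abstract}

\section{Introduction}\label{sec:intro}

The moment-sum-of-squares (moment-SOS) hierarchy \cite{Las} approximates a linear problem on measures by semidefinite programs of growing size. Occupation measures put the optimal control of ordinary differential equations (ODEs) in this form \cite{Vin,LHPT}, and they do the same for nonlinear PDEs \cite{KHL}.

The price of linearity is that the feasible set may contain measures that are not mixtures of solutions. The relaxed optimal value can then differ from the true one, which is called a \emph{relaxation gap}. Whether the feasible set equals the closed convex hull of the true occupation measures was posed as an open question in \cite[Section 3.1]{KHL}.

For variational problems the answer depends on convexity and on the dimensions involved \cite{KR,FT,HKKR}; see also \cite{KLV} for gaps in semilinear elliptic systems. For evolution equations, positive results usually come from a stability estimate that survives the passage to measures. Entropy inequalities play this role for scalar conservation laws \cite{DiP,MWHL}. Relative energies play it in weak-strong uniqueness theorems, such as \cite{BDS} for the Euler equations and \cite{Laux} for quasiconvex gradient flows.

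The closest earlier result is \cite[Theorem 1]{LFFHK}, for the scalar equation $\partial_ty-\Delta y=f(t,x,y)$ on $\Omega\subset\R^n$. It states that energy measure-valued (emv) solutions concentrate on $y^*$ and its derivatives under two hypotheses: $f$ is locally one-sided Lipschitz in $y$, and there is a solution $y^*\in H^1(0,T;W^{1,r}_0(\Omega))$ with $r\ge2$, $r>n$. Systems with gradient-dependent nonlinearities are proposed there as a further problem.

We show that for scalar parabolic equations no stability estimate is needed: \emph{uniqueness alone forces concentration}. Our results are the following.
\begin{itemize}
\item Theorem \ref{thm:main} proves that concentration is equivalent to uniqueness of bounded weak solutions. It covers quasilinear diffusions such as the $p$-Laplacian, bounded initial data, and reaction terms $f(t,x,y,\nabla y)$ with no prescribed modulus of continuity. It uses the equations for all moments in $y$, which the relaxation of \cite{KHL} already contains.
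\item Theorem \ref{thm:two} uses only two moments, as emv solutions do. It applies to systems with gradient dependence under an Osgood condition, and it assumes neither existence nor regularity of a solution. Together with Proposition \ref{prop:time}, it contains \cite[Theorem 1]{LFFHK}.
\item Theorem \ref{thm:finite} gives one equation with a unique solution for which no finite number of moment equations forces concentration. Thus Theorem \ref{thm:main} cannot be stated for emv solutions.
\item Theorem \ref{thm:gap} shows that every reaction-diffusion equation with two solutions has a relaxation gap for the moment equations of Theorem \ref{thm:main}.
\end{itemize}

We know of no earlier necessary and sufficient condition for concentration in this setting. Several ingredients are classical. Extremal solutions go back to Peano and Perron; see \cite{Carl} for Leray--Lions operators and \cite{Pan} for conservation laws. They are built from inf- and sup-convolutions of a continuous nonlinearity in \cite{LSM}. Exponential test functions for natural growth come from \cite{BMP,Mok}, and Lemma \ref{lem:kneser} is a version of Kneser's theorem for ODEs \cite[Chapter II]{Har}. The new step is a regularization of $f$ built from the dissipation of the operator, whose solutions enclose the support of every measure-valued solution.

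Sections \ref{sec:notations} and \ref{sec:problem} fix the notations and the class of equations. Section \ref{sec:mv} defines measure-valued solutions and states Theorems \ref{thm:main}--\ref{thm:finite}, which are proved in Sections \ref{sec:proof} and \ref{sec:proof2}. Section \ref{sec:occupation} treats occupation measures and the relaxation gap, and Section \ref{sec:conclusion} lists what remains open. The appendices prove the supporting propositions.

\section{Notations}\label{sec:notations}

Throughout, $\Omega\subset\R^n$ is a bounded Lipschitz domain, $T>0$, $1<p<\infty$ and $p'=p/(p-1)$. We set $Q_\tau=(0,\tau)\times\Omega$, $Q=Q_T$ and
\[
X=L^p(0,T;W^{1,p}_0(\Omega)),\qquad X_b=X\cap L^\infty(Q).
\]
The operators $\nabla$, $\dv$ and $\Delta$ act on $x$. Integrals are taken with respect to the Lebesgue measure unless another measure is shown, and $\|\cdot\|_s$ is the $L^s$ norm. We write $s_+=\max(s,0)$ and $T_R(s)=\max(-R,\min(s,R))$. A Carath\'eodory function is measurable in $(t,x)$ and continuous in its other arguments. We usually omit $(t,x)$, and inequalities between such functions hold for almost every $(t,x)$.

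The distance to $\partial\Omega$ is denoted by $d_\Omega$. We use Hardy's inequality $\|v/d_\Omega\|_p\le C\|\nabla v\|_p$ for $v\in W^{1,p}_0(\Omega)$, see \cite{OK}.

\section{Problem formulation}\label{sec:problem}

Given $y_0\in L^\infty(\Omega)$, we study
\begin{equation}\label{eq:pde}
\left\{
\begin{aligned}
\partial_ty-\dv a(t,x,y,\nabla y)&=f(t,x,y,\nabla y)&&\text{in }Q,\\
y&=0&&\text{on }(0,T)\times\partial\Omega,\\
y(0,\cdot)&=y_0&&\text{in }\Omega.
\end{aligned}\right.
\end{equation}
The unknown is scalar unless stated otherwise.

\begin{assumption}\label{as:growth}
The functions $a$ and $f$ are Carath\'eodory. For each $R>0$ there is $\Lambda>0$ such that
\[
|a(y,z)|\le\Lambda(1+|z|^{p-1}),\qquad |f(y,z)|\le\Lambda(1+|z|^p)\qquad\text{for }|y|\le R,\ z\in\R^n.
\]
Moreover, $D(y,z,q):=(a(y,z)-a(y,q))\cdot(z-q)$ is positive whenever $z\ne q$.
\end{assumption}

\begin{assumption}\label{as:flux}
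For each $R>0$ there are $\lambda,\Lambda>0$ such that, for $|y|,|u|\le R$ and $z\in\R^n$,
\[
a(y,z)\cdot z\ge\lambda|z|^p,\qquad |a(y,z)-a(u,z)|\le\Lambda|y-u|(1+|z|^{p-1}).
\]
\end{assumption}

\begin{remark}
We call $p=2$, $a=z$, $f=f(t,x,y)$ the \emph{reaction-diffusion case}. There, our assumptions only ask that $f$ be Carath\'eodory and bounded for bounded $y$. This is Assumption 1 of \cite{LFFHK}. Assumptions 2 and 3 of that paper are not made.
\end{remark}

\begin{definition}[Weak solution]
Let $F\in L^{p'}(Q)^n$, $h\in L^1(Q)$ and $u^0\in L^\infty(\Omega)$. A function $u\in X_b$ \emph{has data} $(F,h,u^0)$, with flux $F$ and source $h$, if
\[
\int_Q\bigl(-u\,\partial_t\psi+F\cdot\nabla\psi-h\psi\bigr)=\int_\Omega u^0\psi(0,\cdot)\qquad\text{for all }\psi\in C_c^\infty([0,T)\times\Omega).
\]
It is a \emph{weak solution} of \eqref{eq:pde} if it has data $(a(u,\nabla u),f(u,\nabla u),y_0)$.
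\end{definition}

Weak solutions are thus bounded by definition. Solutions on $(0,\tau)$ are defined by replacing $T$ with $\tau$. The following rules replace all assumptions on time derivatives.

\begin{proposition}[Chain rule]\label{prop:chain}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Let $u_i\in X_b$ have data $(F_i,h_i,u_i^0)$ for $1\le i\le m$, and let $\Phi\in C^2(\R^m)$ with $\Phi(0)=0$. Then $\Phi(u)$ has data
\[
\Bigl(\sum_i\partial_i\Phi(u)F_i,\ \ \sum_i\partial_i\Phi(u)h_i-\sum_{i,k}\partial_{ik}\Phi(u)F_i\cdot\nabla u_k,\ \ \Phi(u^0)\Bigr).
\]
\item If $w$ has data $(F,h,w^0)$ and $|F|/d_\Omega\in L^1(Q)$, then $\int_\Omega w(\tau)=\int_\Omega w^0+\int_{Q_\tau}h$ for a.e.\ $\tau$.
\item If $w$ has data $(F,h,w^0)$, and $B\in C^1(\R)$ is piecewise $C^2$ with $B(0)=B'(0)=0$, then for a.e.\ $\tau$,
\begin{equation}\label{eq:chain}
\int_\Omega B(w(\tau))=\int_\Omega B(w^0)+\int_{Q_\tau}\bigl(B'(w)h-B''(w)F\cdot\nabla w\bigr).
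\end{equation}
\end{enumerate}
\end{proposition}
\begin{proof}
This is proved in Appendix \ref{app:chain}.
\end{proof}

Solutions of \eqref{eq:pde} may blow up before time $T$. We therefore also use the \emph{truncated problem} $(P_R)$, in which $a(y,z)$ and $f(y,z)$ are replaced by $a(T_Ry,z)$ and $f(T_Ry,z)$. The two problems have the same solutions with values in $[-R,R]$.

\begin{proposition}[Bounds, compactness and existence]\label{prop:exist}
Fix $R,K>0$ and let $a$ be the flux of $(P_R)$. Let $\mathcal S_K$ be the set of $u\in X_b$ that have data $(a(u,\nabla u),h,y_0)$ for some $h$ with $|h|\le K(1+|\nabla u|^p)$.
\begin{enumerate}[label=(\alph*)]
\item The set $\mathcal S_K$ is bounded in $L^\infty(Q)$ and relatively compact in $X$.
\item There is $C$ such that, for all $u\in\mathcal S_K$, $k\ge\|y_0\|_\infty$ and $\tau\in(0,T]$,
\begin{equation}\label{eq:degiorgi}
\|u\|_{L^\infty(Q_\tau)}\le k+C\,\bigl|Q_\tau\cap\{|u|>k\}\bigr|^{1/(n+2)}.
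\end{equation}
\item Let $g_0,g_1$ be Carath\'eodory with $|g_i(u,q)|\le K(1+|q|^p)$, and let $\theta:L^1(Q)\to[0,1]$ be continuous. Then some $u\in\mathcal S_K$ has source
\[
h=\theta(u)g_1(u,\nabla u)+(1-\theta(u))g_0(u,\nabla u).
\]
\end{enumerate}
\end{proposition}
\begin{proof}
For constant $\theta$ such results are classical \cite{BMP,Mok}. The form needed here is proved in Appendix \ref{app:exist}.
\end{proof}

\section{Measure-valued solutions}\label{sec:mv}

A Young measure $\mu$ is a measurable family $(\mu_{(t,x)})_{(t,x)\in Q}$ of probability measures. Its variables are $(y,z)\in\R\times\R^n$, where $z$ stands for the spatial gradient. We write
\[
\av{g}(t,x)=\int g(t,x,y,z)\ud\mu_{(t,x)}(y,z).
\]

\begin{definition}[Measure-valued solution of order $d$]\label{def:mv}
Let $d\in\{2,3,\dots,\infty\}$. Let $\mu$ be supported in $\bm Y\times\R^n$ for some compact $\bm Y$, with $\av{|z|^p}\in L^1(Q)$. We call $\mu$ a \emph{measure-valued (mv) solution of order $d$} if the following hold.
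\begin{enumerate}[label=(M\arabic*)]
\item For every $\beta\in C^1(\R)$ with $\beta(0)=0$, we have $\av{\beta(y)}\in X$ and $\nabla\av{\beta(y)}=\av{\beta'(y)z}$.
\item For every polynomial $\beta$ of degree at most $d$ with $\beta(0)=0$, the function $\av{\beta(y)}$ has data
\[
\bigl(\av{\beta'(y)a},\ \av{\beta'(y)f-\beta''(y)\,a\cdot z},\ \beta(y_0)\bigr).
\]
\end{enumerate}
\end{definition}

These conditions are affine in $\mu$. By Proposition \ref{prop:chain}(a), every weak solution $u$ gives an mv solution $\delta_{(u,\nabla u)}$ of infinite order.

Assumption \ref{as:growth} and Definition \ref{def:mv} also make sense for systems, where $y,f\in\R^N$ and $z,a\in\R^{N\times n}$. In that case $\beta'a$ means $\sum_i\partial_i\beta\,a_i$, likewise for $\beta'z$ and $\beta'f$, and $\beta''a\cdot z$ means $\sum_{i,k}\partial_{ik}\beta\,a_i\cdot z_k$.

The measures in \cite{LFFHK} have a further variable $z_0$ for the time derivative. They satisfy the identity \eqref{eq:diss} below, which was introduced there to make this variable concentrate.

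\begin{definition}[Dissipative lift]
Let $p=2$ and $a=z$. A \emph{dissipative lift} of an mv solution $\mu$ is a Young measure in the variables $(y,z_0,z)$, with marginal $\mu$ and with $\av{z_0^2+|z_0f|}\in L^1(Q)$, such that $\partial_t\av{\beta(y)}=\av{\beta'(y)z_0}$ for all $\beta\in C^1$ and
\begin{equation}\label{eq:diss}
\int_\Omega\av{z_0^2}+\frac12\frac{\mathrm d}{\mathrm dt}\int_\Omega\av{|z|^2}=\int_\Omega\av{z_0f}\qquad\text{in }\mathcal D'(0,T).
\end{equation}
\end{definition}

\begin{remark}\label{rem:emv}
The emv solutions of \cite[Definition 6]{LFFHK} are the dissipative lifts, with finite $r$-moments, of mv solutions of order $2$. Indeed, their moment equations and initial conditions are (M2) for $\beta=y$ and $\beta=y^2$. Their boundary condition on $\av{y^2}$ gives the zero trace in (M1), because $|\av{\beta(y)}|^2\le C\av{y^2}$.
\end{remark}

The next proposition reduces concentration of a lift to concentration of its marginal.

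\begin{proposition}\label{prop:time}
Let $p=2$ and $a=z$, and let $y^*$ be a weak solution with $f(y^*,\nabla y^*)\in L^2(Q)$. If $\delta_{(y^*,\nabla y^*)}$ has a dissipative lift, then $\partial_ty^*\in L^2(Q)$ and the lift is $\delta_{(y^*,\partial_ty^*,\nabla y^*)}$.
\end{proposition}
\begin{proof}
We have $\partial_ty^*=\av{z_0}\in L^2(Q)$. Expand $y^*$ and $f(y^*,\nabla y^*)$ in the Dirichlet eigenfunctions of $-\Delta$, with eigenvalues $\lambda_k$. The coefficients satisfy $\dot y_k+\lambda_ky_k=f_k$. Multiply by $\varphi\dot y_k$ with $\varphi\in C_c^\infty(0,T)$, integrate by parts and sum over $k$. This gives \eqref{eq:diss} for $\delta_{(y^*,\partial_ty^*,\nabla y^*)}$. As in \cite{LFFHK}, subtracting it from \eqref{eq:diss} for the lift leaves $\int_\Omega\av{|z_0-\partial_ty^*|^2}=0$ for a.e.\ $t$.
\end{proof}

Our main result is the following.

\begin{theorem}[Concentration is equivalent to uniqueness]\label{thm:main}
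Let Assumptions \ref{as:growth} and \ref{as:flux} hold.
\begin{enumerate}[label=(\alph*)]
\item For each $R>0$, problem $(P_R)$ has weak solutions $\uy\le\oy$ with the following property. If $\tau\in(0,T]$ and $\mu$ is an mv solution of infinite order of $(P_R)$ on $(0,\tau)$, then
\[
\operatorname{supp}\mu_{(t,x)}\subset[\uy(t,x),\oy(t,x)]\times\R^n\qquad\text{for a.e. }(t,x)\in Q_\tau.
\]
\item Suppose that \eqref{eq:pde} has an mv solution of infinite order, as it does whenever it has a weak solution. Then the following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item \eqref{eq:pde} has exactly one weak solution on $(0,T)$;
\item for each $\tau\in(0,T]$, \eqref{eq:pde} has at most one weak solution on $(0,\tau)$;
\item there is a weak solution $y^*$ such that every mv solution of infinite order satisfies $\mu_{(t,x)}=\delta_{(y^*(t,x),\nabla y^*(t,x))}$ for a.e.\ $(t,x)\in Q$.
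\end{enumerate}
\end{enumerate}
\end{theorem}

When uniqueness comes from a one-sided estimate, order $2$ is enough and the unknown may be a vector.

\begin{theorem}[Concentration from two moments]\label{thm:two}
Consider a system \eqref{eq:pde} of $N\ge1$ equations satisfying Assumption \ref{as:growth}. Let $\bm Y\subset\R^N$ be compact and $\bm Z\subset\R^{N\times n}$ closed. Suppose that, for all $(y,z),(u,q)\in\bm Y\times\bm Z$,
\begin{equation}\label{eq:osgood}
(y-u)\cdot(f(y,z)-f(u,q))-(a(y,z)-a(u,q))\cdot(z-q)\le\varrho(|y-u|^2),
\end{equation}
where $\varrho$ is continuous, concave, nondecreasing, positive on $(0,\infty)$, and $\int_0^1\mathrm ds/\varrho(s)=\infty$. Then there is at most one mv solution of order $2$ supported in $\bm Y\times\bm Z$. If there is one, it equals $\delta_{(y^*,\nabla y^*)}$ for a weak solution $y^*$.
\end{theorem}

\begin{remark}
In the reaction-diffusion case, a one-sided Lipschitz $f$ satisfies \eqref{eq:osgood} with $\varrho(s)=Ls$ and $\bm Z=\R^n$. Theorem \ref{thm:two} and Proposition \ref{prop:time} then give \cite[Theorem 1]{LFFHK}, with second moments in every dimension and with the existence of $y^*$ as a conclusion. By Young's inequality, \eqref{eq:osgood} also holds if $a=Az$ with $A$ positive definite and $f$ is Lipschitz on $\bm Y\times\bm Z$. When $\bm Z$ is compact, this covers every polynomial $f(t,x,y,z)$, since $f$ may be cut off outside $\bm Z$.
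\end{remark}

\begin{remark}
Theorem \ref{thm:main} applies where \eqref{eq:osgood} fails. Take $f=\sqrt{|y|}$, the example that \cite{LFFHK} notes is not one-sided Lipschitz, with $a=z$, $\Omega=(0,\pi)$ and $y_0=\sin x$. Solutions of $(P_R)$ lie between $e^{-t}\sin x$ and $1+T\sqrt R$, so they solve \eqref{eq:pde} for large $R$. For two solutions $u,v$ and $w=u-v$, the lower bound gives $w(f(u)-f(v))\le Cw^2/d_\Omega$. The inequalities of Hardy and Gr\"onwall give $w=0$, so concentration holds. On the other hand, \eqref{eq:osgood} would force $\varrho(s)\ge s^{3/4}$ near $0$.
\end{remark}

The order in Theorem \ref{thm:main} cannot be lowered.

\begin{theorem}[No finite order suffices]\label{thm:finite}
There is $f\in C(\R)$ with the following properties, for any $\Omega$ and $T$. The only weak solution of $\partial_ty-\Delta y=f(y)$ with zero initial and boundary values is $y^*=0$. For every finite $d$, there is an mv solution of order $d$ with $\int_Q\av{y^2}>0$ that has a dissipative lift with bounded support. In particular, this equation has emv solutions that do not concentrate.
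\end{theorem}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

We first compare an mv solution with a function that need not solve the PDE. The identity below extends the squared-error computation of \cite[Section 5]{LFFHK} and uses only Assumption \ref{as:growth}.

\begin{lemma}\label{lem:rel}
Let $\mu$ be an mv solution of order $d$, and let $u\in X_b$ have data $(F,h,y_0)$. Let $B$ be a polynomial of degree at most $d$, or any $C^2$ function if $d=\infty$, with $B(0)=B'(0)=0$. Then for a.e.\ $\tau$,
\begin{equation}\label{eq:rel}
\int_\Omega\av{B(y-u)}(\tau)=\int_{Q_\tau}\bigl\langle B'(y-u)(f-h)-B''(y-u)(a-F)\cdot(z-\nabla u)\bigr\rangle,
\end{equation}
where $a$ and $f$ are evaluated at $(y,z)$. For systems, the same holds with $B(s)=|s|^2$.
\end{lemma}
\begin{proof}
Let $P(y,u)=y^ku^l$ with $k\le d$ and $k+l\ge1$, so that $\av P=\av{y^k}u^l$. By Proposition \ref{prop:chain}(a), (M1) and (M2), this function has initial value $P(y_0,y_0)$, flux $\av{P_ya+P_uF}$ and source
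\[
\bigl\langle P_yf+P_uh-(P_{yy}z+P_{yu}\nabla u)\cdot a-(P_{yu}z+P_{uu}\nabla u)\cdot F\bigr\rangle.
\]
If $B$ is a polynomial, linearity allows $P=B(y-u)$. Hence $\av{B(y-u)}$ has initial value $0$, flux $G=\av{B'(y-u)(a-F)}$, and the source shown in \eqref{eq:rel}.

To apply Proposition \ref{prop:chain}(b), we check that $|G|/d_\Omega$ is integrable. Put $m=\av{|y|^p}$. H\"older's inequality gives
\[
|G|\le C\,(m^{1/p}+|u|)\,\bigl(1+\av{|z|^p}^{1/p'}+|F|\bigr),
\]
and the last factor is in $L^{p'}(Q)$. By (M1), $m\in X$ and $|\nabla m|\le p\,m^{1/p'}\av{|z|^p}^{1/p}$. Thus $(m+\varepsilon)^{1/p}-\varepsilon^{1/p}$ lies in $X$, with gradient bounded by $\av{|z|^p}^{1/p}$. Hardy's inequality and Fatou's lemma give $m^{1/p}/d_\Omega\in L^p(Q)$. Since also $u/d_\Omega\in L^p(Q)$, identity \eqref{eq:rel} follows for polynomials.

If $d=\infty$, approximate $B$ by polynomials in the $C^2$ norm on the bounded range of $y-u$. For systems, apply the argument to each $(y_i-u_i)^2$ and add.
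\end{proof}

Now fix $R$. Until the end of this section, $a$, $f$ and $D$ refer to $(P_R)$, and $\lambda,\Lambda$ are constants that serve in both assumptions for this $R$. The growth and coercivity bounds then hold for all $y\in\R$, and
\begin{equation}\label{eq:alip}
|a(y,q)-a(u,q)|\le\Lambda\min(|y-u|,2R)(1+|q|^{p-1}).
\end{equation}

\begin{definition}[Envelopes of the reaction term]
Let $\kappa=2(\Lambda+1)/\lambda$ and $\Gamma=2\Lambda(1+\kappa R)$. For integers $j\ge1$, and with $D=D(y,z,q)$, put
\[
c_j(y,z;u,q)=j|y-u|+j\sqrt D+\kappa D-\Gamma(1+|q|^{p-1})|z-q|,
\]
\[
f_j^+(u,q)=\sup_{y,z}\bigl[f(y,z)-c_j(y,z;u,q)\bigr],\qquad
f_j^-(u,q)=\inf_{y,z}\bigl[f(y,z)+c_j(y,z;u,q)\bigr].
\]
A \emph{$j$-approximate solution} is a function $u\in X_b$ with data $(a(u,\nabla u),h,y_0)$, where $f_j^-(u,\nabla u)\le h\le f_j^+(u,\nabla u)$.
\end{definition}

The term $\kappa D$ controls the growth of $f$, and the last term of $c_j$ compensates the dependence of $a$ on $y$. The term $j\sqrt D$ penalizes the gradient, and the diffusion will absorb it however degenerate $a$ is.

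\begin{lemma}\label{lem:env}
The functions $f_j^\pm$ are Carath\'eodory and satisfy $f_j^-\le f\le f_j^+$. There is $K\ge\Lambda$, independent of $j$, such that $|f_j^\pm(u,q)|\le K(1+|q|^p)$. If $u_j$ is a $j$-approximate solution for each $j$, then a subsequence converges in $X$ and a.e.\ to a weak solution of $(P_R)$.
\end{lemma}
\begin{proof}
Young's inequality gives $D\ge\frac\lambda2|z|^p-C(1+|q|^p)$, hence $\kappa D\ge(\Lambda+1)|z|^p-C(1+|q|^p)$. Applying Young's inequality also to the last term of $c_j$, we find $K\ge\Lambda$, independent of $j$, with
\[
\pm f(y,z)-c_j\le K(1+|q|^p)-\tfrac12|z|^p-j|y-u|-j\sqrt D.
\]
At $(y,z)=(u,q)$ we have $c_j=0$. This proves the ordering and the growth bound. It also shows that the supremum and the infimum can be restricted to points with
\begin{equation}\label{eq:maximizer}
\tfrac12|z|^p+j|y-u|+j\sqrt D\le2K(1+|q|^p).
\end{equation}
For bounded $(u,q)$ these points lie in a fixed compact set. The extrema are therefore attained and continuous in $(u,q)$. They are measurable in $(t,x)$ because rational $(y,z)$ suffice.

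Fix $(t,x)$ outside a null set, let $(v_j,q_j)\to(v,q)$, and let $(y_j,z_j)$ attain $f_j^+(v_j,q_j)$. By \eqref{eq:maximizer}, $z_j$ is bounded, $y_j\to v$ and $D(y_j,z_j,q_j)\to0$. Every limit point $z$ of $z_j$ satisfies $D(v,z,q)=0$, so $z_j\to q$. Hence
\[
f(v_j,q_j)\le f_j^+(v_j,q_j)\le f(y_j,z_j)+\Gamma(1+|q_j|^{p-1})|z_j-q_j|,
\]
and $f_j^+(v_j,q_j)\to f(v,q)$. The same argument applies to $f_j^-$.

Approximate solutions belong to $\mathcal S_K$. By Proposition \ref{prop:exist}(a), a subsequence of $u_j$ converges to some $u\in X_b$ in $X$, and a.e.\ together with the gradients. The sources converge to $f(u,\nabla u)$ a.e.\ by the previous paragraph, and in $L^1(Q)$ by Vitali's theorem. The fluxes converge in $L^{p'}$. Thus $u$ is a weak solution.
\end{proof}

The next estimate is the core of the proof.

\begin{lemma}\label{lem:comp}
Let $\mu$ be an mv solution of infinite order of $(P_R)$. For each $j$ there is $C_j$ such that every $j$-approximate solution $u$, with source $h$, satisfies
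\begin{align}
\int_Q\av{(y-u)_+^3}&\le C_j\int_Q\av{(y-u)_+^2}\,\bigl(f_j^+(u,\nabla u)-h\bigr),\label{eq:up}\\
\int_Q\av{(u-y)_+^3}&\le C_j\int_Q\av{(u-y)_+^2}\,\bigl(h-f_j^-(u,\nabla u)\bigr).\label{eq:down}
\end{align}
\end{lemma}
\begin{proof}
Define $B\in C^2(\R)$ by $B(0)=0$ and $B'(s)=s_+^2e^{\kappa s}$. For $s>0$ we have $B''(s)=(2/s+\kappa)B'(s)$. Write $s=y-u$ and $q=\nabla u$, and let $I$ be the expression averaged on the right of \eqref{eq:rel}. It vanishes for $s\le0$. For $s>0$, \eqref{eq:alip} gives
\[
(a(y,z)-a(u,q))\cdot(z-q)\ge D-\Lambda\min(s,2R)(1+|q|^{p-1})|z-q|.
\]
Since $(2/s+\kappa)\Lambda\min(s,2R)\le\Gamma$, it follows that
\begin{align*}
\frac{I}{B'(s)}&\le f(y,z)-h-\Bigl(\frac2s+\kappa\Bigr)D+\Gamma(1+|q|^{p-1})|z-q|\\
&=\bigl[f(y,z)-c_j(y,z;u,q)\bigr]-h+js+j\sqrt D-\frac{2D}s\\
&\le f_j^+(u,q)-h+\Bigl(j+\frac{j^2}8\Bigr)s.
\end{align*}
By Proposition \ref{prop:exist}(a), $s$ stays in a bounded interval independent of $u$. On that interval $B(s)\ge s_+^3/3$ and $B'(s)\le Cs_+^2$. As $f_j^+-h\ge0$, identity \eqref{eq:rel} yields
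\[
\int_\Omega\av{s_+^3}(\tau)\le C\int_Q\av{s_+^2}(f_j^+-h)+Cj^2\int_{Q_\tau}\av{s_+^3}.
\]
Gr\"onwall's inequality gives \eqref{eq:up}. For \eqref{eq:down}, use $B(-\,\cdot)$ in \eqref{eq:rel} and put $s=u-y$. The computation is the same with $h-f(y,z)$ in place of $f(y,z)-h$, and $h-f(y,z)-c_j\le h-f_j^-(u,q)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Proposition \ref{prop:exist}(c) with $g_0=g_1=f_j^+$ gives a $j$-approximate solution $u_j$ with source $f_j^+(u_j,\nabla u_j)$. Let $\oy$ be a limit provided by Lemma \ref{lem:env}. This construction does not involve $\mu$ or $\tau$.

Apply \eqref{eq:up} on $(0,\tau)$. Its right-hand side is zero, so $y\le u_j(t,x)$ on the support of $\mu_{(t,x)}$, for all $j$ and a.e.\ $(t,x)$. In the limit, $y\le\oy(t,x)$. The solution $\uy$ is obtained in the same way from $f_j^-$ and \eqref{eq:down}. Taking for $\mu$ the Dirac measure of $\uy$ shows that $\uy\le\oy$.
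\end{proof}

The solutions $\uy$ and $\oy$ may leave $[-R,R]$, so uniqueness for \eqref{eq:pde} does not apply to them directly. We deal with this by constructing intermediate solutions close to a given one.

\begin{lemma}\label{lem:kneser}
Let $y^*$ be a weak solution of \eqref{eq:pde}, and suppose that $\|y^*\|_\infty,\|y_0\|_\infty\le R-2$. If $\oy\ne y^*$, then \eqref{eq:pde} has a weak solution $u\ge y^*$ on $(0,T)$ with $u\ne y^*$. If $\uy\neq y^*$, the same holds with $u\le y^*$.
\end{lemma}
\begin{proof}
The two cases are symmetric, and we treat the first. Fix $0<\eta<\|\oy-y^*\|_1$. Choose a continuous $\theta:L^1(Q)\to[0,1]$ with $\theta(u)=1$ if $\|u-y^*\|_1\le\eta$, and $\theta(u)=0$ if $\|u-y^*\|_1\ge2\eta$. For $j\ge1$ and $\varepsilon>0$, set
\[
\chi(t,x,u)=\min\bigl\{1,(y^*(t,x)-u)_+/\varepsilon\bigr\},\qquad g_1=f_j^+,\qquad g_0=\chi f_j^++(1-\chi)f_j^-.
\]
Proposition \ref{prop:exist}(c) gives a $j$-approximate solution $u_j$, whose source equals $f_j^+$ wherever $y^*-u_j\ge\varepsilon$. Apply \eqref{eq:up} to $\mu=\delta_{(y^*,\nabla y^*)}$:
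\[
\int_Q(y^*-u_j)_+^3\le2KC_j\varepsilon^2\int_Q(1+|\nabla u_j|^p).
\]
The last integral is bounded on $\mathcal S_K$. We can therefore choose $\varepsilon$, depending on $j$, so that
\begin{equation}\label{eq:almost}
\|(y^*-u_j)_+\|_1\le\eta/j.
\end{equation}

We claim that $\eta<\|u_j-y^*\|_1<2\eta$. If $\|u_j-y^*\|_1\le\eta$, then $\theta(u_j)=1$ and the source is $f_j^+$. Estimate \eqref{eq:up}, for the Dirac measure of $\oy$, gives $u_j\ge\oy\ge y^*$. This contradicts the choice of $\eta$. If $\|u_j-y^*\|_1\ge2\eta$, then $\theta(u_j)=0$ and the source is $f_j^-$ wherever $u_j>y^*$. Estimate \eqref{eq:down}, for the Dirac measure of $y^*$, gives $u_j\le y^*$. This contradicts \eqref{eq:almost}.

By Lemma \ref{lem:env} and \eqref{eq:almost}, a subsequence converges to a weak solution $u\ge y^*$ of $(P_R)$ with $\eta\le\|u-y^*\|_1\le2\eta$. The set $\{|u|>R-1\}$ has measure at most $2\eta$. By \eqref{eq:degiorgi},
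\[
\|u\|_\infty\le R-1+C(2\eta)^{1/(n+2)},
\]
with $C$ independent of $\eta$. For small $\eta$ this is at most $R$, and then $u$ solves \eqref{eq:pde}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
(i)$\Rightarrow$(ii). Let $y^*$ be the solution on $(0,T)$, and let $v$ be a weak solution on $(0,\tau)$. Choose $R$ so that $y_0$, $y^*$ and $v$ are bounded by $R-2$. Lemma \ref{lem:kneser} gives $\uy=y^*=\oy$. Part (a), applied to $\delta_{(v,\nabla v)}$, gives $v=y^*$ on $Q_\tau$.

(ii)$\Rightarrow$(iii). Let $\mu$ be an mv solution of infinite order. Choose $M\ge\|y_0\|_\infty$ with $\bm Y\subset[-M,M]$ and take $R=M+1$, so that $\mu$ is also an mv solution of $(P_R)$. Let $\tau^*\in[0,T]$ be the largest time such that $\uy=\oy$ a.e.\ on $Q_{\tau^*}$. By part (a), both functions are bounded by $M$ on $Q_{\tau^*}$.

Suppose that $\tau^*<T$. By \eqref{eq:degiorgi} with $k=M$, both functions are bounded by $R$ on $Q_\tau$ for some $\tau>\tau^*$. They then solve \eqref{eq:pde} on $(0,\tau)$ and coincide by (ii), contrary to the definition of $\tau^*$.

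Thus $y^*:=\uy=\oy$ solves \eqref{eq:pde} on $(0,T)$, and $y=y^*(t,x)$ on the support of $\mu_{(t,x)}$. Identity \eqref{eq:rel} with $B(s)=s^2$ and $u=y^*$ reduces to
\[
\int_Q\av{D(y^*,z,\nabla y^*)}=0.
\]
Strict monotonicity gives $z=\nabla y^*(t,x)$ on the support. By (ii), $y^*$ does not depend on $\mu$.

(iii)$\Rightarrow$(i). Apply (iii) to the Dirac measure of any weak solution.
\end{proof}

\section{Proofs of Theorems \ref{thm:two} and \ref{thm:finite}}\label{sec:proof2}

For Theorem \ref{thm:two} we compare $\mu$ with its own mean. The resulting covariances are written as integrals against $\mu\otimes\mu$, a doubling device used for conservation laws in \cite{DiP}.

\begin{proof}[Proof of Theorem \ref{thm:two}]
By (M1) and (M2), $y^*:=\av y$ has gradient $\av z$ and data $(\av a,\av f,y_0)$. Let $V=\av{|y-y^*|^2}$, and let $J(y,z;u,q)$ be the left-hand side of \eqref{eq:osgood}. Lemma \ref{lem:rel} gives
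\begin{equation}\label{eq:var}
\begin{aligned}
\int_\Omega V(\tau)&=2\int_{Q_\tau}\bigl\langle(y-\av y)\cdot(f-\av f)-(a-\av a)\cdot(z-\av z)\bigr\rangle\\
&=\int_{Q_\tau}\iint J\ud\mu_{(t,x)}(y,z)\ud\mu_{(t,x)}(u,q).
\end{aligned}
\end{equation}
The integral of $|y-u|^2$ against $\mu_{(t,x)}\otimes\mu_{(t,x)}$ is $2V$. By \eqref{eq:osgood} and Jensen's inequality, the bounded function $e(t)=2|\Omega|^{-1}\int_\Omega V(t)$ satisfies $e(\tau)\le2\int_0^\tau\varrho(e(t))\ud t$. Osgood's lemma gives $e=0$, so $y=y^*$ on the support of $\mu$.

Now $J=-D(y^*,z,q)$ in \eqref{eq:var}, so $z=q$ almost everywhere for $\mu_{(t,x)}\otimes\mu_{(t,x)}$. Hence $\mu=\delta_{(y^*,\nabla y^*)}$, and the data of $y^*$ are those of a weak solution. The average of two mv solutions is an mv solution and must also be a Dirac measure, which proves uniqueness.
\end{proof}

For Theorem \ref{thm:finite} we take a reaction term whose zeros accumulate at $0$. These zeros are barriers for weak solutions, whereas finitely many moments detect only an average of the reaction term.

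\begin{proof}[Proof of Theorem \ref{thm:finite}]
Let $\omega:\R\to[0,1]$ be smooth, even and $1$-periodic, with $\omega(0)=0$ and mean $9/10$. Using the real cube root, define the odd continuous function
\[
f(y)=y^{1/3}\,\omega(1/y),\qquad f(0)=0.
\]

\emph{Step 1: uniqueness.} Let $u$ be a weak solution and $k\ge1$ an integer. Since $f(1/k)=0$ and $f$ is smooth on $(0,\infty)$, we have $(u-1/k)_+f(u)\le C(u-1/k)_+^2$. Formula \eqref{eq:chain} with $B(s)=(s-1/k)_+^2$ and Gr\"onwall's inequality give $u\le1/k$. Hence $u\le0$, and $u=0$ by oddness.

\emph{Step 2: the measure.} Fix a nonzero $\zeta\in C_c^\infty(\Omega)$ with $\zeta\ge0$. For small $\varepsilon>0$, put $\gamma=\varepsilon t\zeta(x)$ and $g=\gamma^3$, and write $g_t=\partial_tg$. Then
\begin{equation}\label{eq:gsmall}
g_t\ge0,\qquad g_t+|\Delta g|\le C\varepsilon^2\gamma,\qquad gg_{tt}=\tfrac23g_t^2.
\end{equation}
Let $\xi$ be uniform on $[-1,1]$ and let $\eta_0,\eta_1$ be uniform on $\{-1,1\}$, all independent. With a unit vector $e_1\in\R^n$, define the lifted measure at $(t,x)$ as the law of
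\begin{equation}\label{eq:law}
y=g\xi,\qquad z_0=g_t\xi+\eta_0\sigma,\qquad z=\xi\nabla g+\eta_1\gamma^2\sqrt S\,e_1.
\end{equation}
The bounded functions $S(t,x,\xi)\ge0$ and $\sigma(t,x)\ge0$ are chosen below, and are zero where $g=0$. For any such choice, (M1), the relation $\partial_t\av\beta=\av{\beta'z_0}$ and the initial conditions hold, because $\av\beta=\E\,\beta(g\xi)$. Also $\av{y^2}=g^2/3\not\equiv0$.

\emph{Step 3: the moment equations.} Condition (M2) reads $(\partial_t-\Delta)\av\beta=\av{\beta'f-\beta''|z|^2}$. Both sides vanish where $g=0$. Where $g>0$, the terms containing $|\nabla g|^2$ cancel. With $\psi(\xi)=\beta'(g\xi)$, the equation becomes
\begin{equation}\label{eq:stein}
\E[\psi'(\xi)S]=\E[\psi(\xi)b],\qquad b:=\frac{f(g\xi)-\xi(g_t-\Delta g)}\gamma.
\end{equation}
We need this for $\psi=\xi^k$, $0\le k\le d-1$. It holds for $k=0$ because $b$ is odd in $\xi$.

As $g\to0$, the function $\omega(1/(g\xi))$ tends to $9/10$ weakly-$*$ in $L^\infty(-1,1)$. This follows from periodic averaging in the variable $1/\xi$, away from $\xi=0$. Let $S_0(\xi)=\frac{27}{40}(1-|\xi|^{4/3})$. By \eqref{eq:gsmall} and an integration by parts, for $k\ge1$,
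\[
\E[\xi^kb]\longrightarrow\tfrac9{10}\E[\xi^k\xi^{1/3}]=k\,\E[\xi^{k-1}S_0]\qquad\text{as }\varepsilon\to0,
\]
uniformly on $\{g>0\}$. We take $S=S_0(1+P)$, where $P(t,x,\cdot)$ is a polynomial of degree at most $d-2$. Then \eqref{eq:stein} becomes the linear system
\[
\E[\xi^{k-1}S_0P]=k^{-1}\E[\xi^kb]-\E[\xi^{k-1}S_0],\qquad1\le k\le d-1.
\]
Its matrix is a fixed positive definite Gram matrix, and its right-hand side tends to zero uniformly. For small $\varepsilon$ the solution satisfies $|P|\le1$ on $[-1,1]$, so $0\le S\le2S_0$. We have obtained an mv solution of order $d$.

\emph{Step 4: the identity \eqref{eq:diss}.} Let $\Phi(g)=\E[\xi f(g\xi)]=g^{-2}\int_0^gsf(s)\ud s$. The function $g\Phi(g)$ is $C^1$ on $[0,\infty)$, with derivative $f(g)-\Phi(g)$. Using \eqref{eq:stein} with $\psi=\xi$, and $\int_\Omega(|\nabla g|^2+g\Delta g)=0$, we find
\begin{equation}\label{eq:energies}
\int_\Omega\av{|z|^2}=\int_\Omega\bigl(g\Phi(g)-\tfrac13gg_t\bigr),\qquad\av{z_0^2}=\tfrac13g_t^2+\sigma^2,\qquad\av{z_0f}=g_t\Phi(g).
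\end{equation}
In view of \eqref{eq:gsmall}, identity \eqref{eq:diss} therefore holds if
\[
\sigma^2=\tfrac12g_t\bigl(3\Phi(g)-f(g)-\tfrac19g_t\bigr).
\]
As $\varepsilon\to0$ we have $3\Phi(g)/\gamma\to81/70$ and $g_t/\gamma\to0$ uniformly on $\{g>0\}$, while $f(g)\le\gamma$. The right-hand side is thus bounded and nonnegative for small $\varepsilon$, and it defines $\sigma$. The last assertion of the theorem follows from Remark \ref{rem:emv}.
\end{proof}

\section{Relation to occupation measure relaxations}\label{sec:occupation}

This section concerns the reaction-diffusion case. We first consider the relaxation of \cite{KHL}, in the form given in \cite[Definition 8]{LFFHK}. Its unknowns are a compactly supported measure $\hat\mu$ in the variables $(t,x,y,z_0,z)$ and a boundary measure. The $(t,x)$-marginal of a feasible $\hat\mu$ is the Lebesgue measure, so $\hat\mu$ disintegrates into a Young measure. Once the initial and lateral data are inserted, the constraints include \eqref{eq:diss} and, for all $\beta\in C^1(\R)$,
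\begin{gather}
\int_Q\bigl(\partial_t\psi\av\beta+\psi\av{\beta'z_0}\bigr)=-\int_\Omega\psi(0,\cdot)\beta(y_0),\label{eq:o1}\\
\int_Q\bigl(\nabla\phi\,\av{\beta-\beta(0)}+\phi\av{\beta'z}\bigr)=0,\label{eq:o2}\\
\int_Q\bigl(\psi\av{\beta\,(z_0-f)+\beta'|z|^2}+\nabla\psi\cdot\av{\beta z}\bigr)=0.\label{eq:o3}
\end{gather}
Here $\beta$ and $\beta'$ are evaluated at $y$, $\psi\in C_c^\infty([0,T)\times\Omega)$ and $\phi\in C^\infty(\overline Q)$.

\begin{proposition}
Suppose that (i) or (ii) of Theorem \ref{thm:main}(b) holds. Then every feasible $\hat\mu$ is the occupation measure $\delta_{(y^*,\partial_ty^*,\nabla y^*)}\ud x\ud t$ of the unique weak solution $y^*$.
\end{proposition}
\begin{proof}
Let $\beta(0)=0$. By \eqref{eq:o2}, the extension of $\av\beta$ by zero lies in $L^2(0,T;H^1(\R^n))$ and has gradient $\av{\beta'z}$ in $Q$. Since $\Omega$ is Lipschitz, this gives (M1). Subtracting \eqref{eq:o1} for $\beta$ from \eqref{eq:o3} for $\beta'$ gives (M2) for every polynomial $\beta$. The disintegration of $\hat\mu$ is thus a dissipative lift of an mv solution of infinite order. Theorem \ref{thm:main} and Proposition \ref{prop:time} conclude the proof.
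\end{proof}

Without uniqueness, one might expect mv solutions to be mixtures of weak solutions, as they are for ODEs. This fails for every equation with two solutions. The reason is that the moment equations do not detect diffusion in an additional space variable.

\begin{theorem}[Non-uniqueness produces a gap]\label{thm:gap}
In the reaction-diffusion case, suppose that \eqref{eq:pde} has two distinct weak solutions. For every sufficiently large $M$, there are a polynomial $\varphi$ and an mv solution of infinite order, supported in $[-M,M]\times\R^n$, such that
\[
\int_Q\varphi(t)\av{y^2}<\inf\Bigl\{\int_Q\varphi(t)u^2:\ u\text{ is a weak solution with }\|u\|_\infty\le M\Bigr\}.
\]
\end{theorem}
\begin{proof}
By Theorem \ref{thm:main}(a) and Lemma \ref{lem:kneser}, there are distinct weak solutions $u_1\le u_2$. Let $M$ bound both, and let $K$ bound $|f|$ for $|y|\le M$. Let $\mathcal H$ be the set of solutions of the Dirichlet heat equation with initial value $y_0$ and a source bounded by $K$. By Duhamel's formula, $\mathcal H$ is bounded and equicontinuous in $C([0,T];L^2(\Omega))$. The functions $t\mapsto\|u(t)\|_2^2$, $u\in\mathcal H$, therefore lie in a convex compact set $\mathcal C\subset C([0,T])$.

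Choose $t_0\in(0,T)$ with $u_1(t_0)\ne u_2(t_0)$, and let $\alpha\ge1$. We define $U(t,x,s)$ for $s\in\R/2\pi\mathbb Z$. For $t\le t_0$, let $U=u_1$ on one half of the circle and $U=u_2$ on the other. For $t\ge t_0$, continue $U$ as a solution of
\[
\partial_tU-\Delta U-\alpha\,\partial_s^2U=f\bigl(t,x,\max\{u_1,\min\{U,u_2\}\}\bigr),\qquad U=0\text{ for }x\in\partial\Omega.
\]
The right-hand side is bounded and Carath\'eodory, so Schauder's theorem gives a solution in $C([t_0,T];L^2)\cap L^2(t_0,T;H^1)$. Testing the equations for $U-u_2$ and $u_1-U$ with their positive parts gives $u_1\le U\le u_2$. The right-hand side is thus $f(t,x,U)$.

Let $s$ be uniform on the circle and let $\eta$ be an independent uniform sign. Let $\mu_{(t,x)}$ be the law of
\[
y=U,\qquad z=\nabla U+\eta\sqrt\alpha\,\partial_sU\,e_1,
\]
where the last term is omitted for $t\le t_0$. Then (M1) holds. For $t>t_0$, the chain rule and averaging in $s$ give
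\[
(\partial_t-\Delta)\E\,\beta(U)=\E\bigl[\beta'(U)f(U)-\beta''(U)\bigl(|\nabla U|^2+\alpha|\partial_sU|^2\bigr)\bigr]=\av{\beta'f-\beta''|z|^2}.
\]
For $t<t_0$, $\mu$ is a mixture of two solutions, and $\av\beta$ is continuous at $t_0$ with values in $L^2(\Omega)$. Hence $\mu$ is an mv solution of infinite order.

Write $e(t):=\int_\Omega\av{y^2}=\|m(t)\|_2^2+v(t)$, where $m=\E\,U\in\mathcal H$ and $v=\int_\Omega\E(U-m)^2$. The energy identity for $U-m$ and Wirtinger's inequality in $s$ give $v'\le-2\alpha v+C$ for $t>t_0$, with $C$ independent of $\alpha$. Consequently
\[
e(t_0)-e(t_0+\alpha^{-1/2})\longrightarrow v(t_0)=\tfrac14\|u_1(t_0)-u_2(t_0)\|_2^2>0\qquad\text{as }\alpha\to\infty.
\]
Since $\mathcal C$ is equicontinuous, the continuous function $e$ is not in $\mathcal C$ for large $\alpha$. The set $\mathcal C$ is convex and compact in $L^2(0,T)$, so some $\varphi\in L^2(0,T)$ satisfies $\int_0^T\varphi e<\min_{c\in\mathcal C}\int_0^T\varphi c$. By density, $\varphi$ can be taken to be a polynomial. Every weak solution bounded by $M$ belongs to $\mathcal H$, and the theorem follows.
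\end{proof}

\begin{remark}\label{rem:gap}
Theorem \ref{thm:gap} imposes neither \eqref{eq:diss} nor a bound on $z$. A gap can persist when both are imposed. Take $f=y^{1/3}$ and $y_0=0$, and use \eqref{eq:law} with
\[
S=\tfrac34(1-|\xi|^{4/3})-\frac{g_t-\Delta g}{2\gamma}(1-\xi^2),
\]
which is nonnegative for small $\varepsilon$. Then $\partial_\xi S=-b$ and $S=0$ at $\xi=\pm1$, so \eqref{eq:stein} holds for all $\psi$. Step 4 applies with $\Phi(g)=3\gamma/7$. This gives an mv solution of infinite order with a dissipative lift of bounded support.

Choose $W\in C_c^\infty(\Omega;\R^n)$ with $W(x)=x$ near the support of $\zeta$, and set
\[
L=z_0\,W\cdot z+z\cdot(\nabla W)z-\bigl(\tfrac12|z|^2-\tfrac34|y|^{4/3}\bigr)\dv W.
\]
Every weak solution $u$ has $\partial_tu\in L^2(Q)$ and $u\in L^2(0,T;H^2_{\mathrm{loc}}(\Omega))$. Testing with the Pohozaev multiplier $W\cdot\nabla u$ shows that $L$ has integral zero along $u$. By \eqref{eq:energies}, however, $\int_Q\av L=\frac37(1+\frac n4)\int_Q\gamma^4+O(\varepsilon^6)$, which is positive for small $\varepsilon$. The cost $-L$ therefore has a gap.
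\end{remark}

\section{Conclusion}\label{sec:conclusion}

For the scalar parabolic equations considered here, the moment equations of all orders determine a single Dirac measure exactly when the PDE has a single bounded weak solution. Any uniqueness proof for the PDE, whatever its method, thus excludes a relaxation gap. Two moments suffice under an Osgood condition, and no finite number suffices in general.

Two questions are not settled here. The first is whether uniqueness alone implies concentration for systems, since the proof of Theorem \ref{thm:main} uses the order of the real line. The second is whether non-uniqueness still always produces a gap once \eqref{eq:diss} is imposed, since Remark \ref{rem:gap} treats only one equation. That remark does show that a superposition principle for controlled equations, as envisaged in \cite{LFFHK}, needs further constraints or further hypotheses than continuity of the reaction term.

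\begin{appendices}

\section{Proof of Proposition \ref{prop:chain}}\label{app:chain}

(a) Fix a test function and mollify in $x$, at a scale $\varepsilon$ smaller than the distance from its support to $\partial\Omega$. On that support, $u_i^\varepsilon$ is absolutely continuous in $t$, with derivative $\dv F_i^\varepsilon+h_i^\varepsilon$ and initial value $(u_i^0)^\varepsilon$. The classical chain rule gives the asserted identity for the mollified functions. Along a subsequence, $u_i^\varepsilon\to u_i$ and $(u_i^0)^\varepsilon\to u_i^0$ boundedly and a.e. The gradients converge in $L^p$, the fluxes in $L^{p'}$ and the sources in $L^1$. Each term therefore passes to the limit.

(b) Choose $\zeta_k\in C_c^\infty(\Omega;[0,1])$ with $\zeta_k=1$ on $\{d_\Omega\ge1/k\}$ and $|\nabla\zeta_k|\le Ck$. Then
\[
\int_Q|F\cdot\nabla\zeta_k|\le C\int_{Q\cap\{d_\Omega<1/k\}}|F|/d_\Omega\longrightarrow0.
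\]
Test with $\varphi(t)\zeta_k(x)$, where $\varphi\in C_c^\infty([0,T))$, and let $k\to\infty$.

(c) For $B\in C^2$, the flux of $B(w)$ is bounded by $C|w||F|$, so (a), (b) and Hardy's inequality apply. In general, approximate $B''$ by continuous functions, boundedly and pointwise outside its jumps, and integrate twice from $0$. The jumps do not contribute, because $\nabla w=0$ a.e.\ on each level set of $w$.\qed

\section{Proof of Proposition \ref{prop:exist}}\label{app:exist}

For measurable $v:Q\to\R$, let $\mathcal S_K(v)$ be the set of $u\in X_b$ with data $(a(v,\nabla u),h,y_0)$, where $|h|\le K(1+|\nabla u|^p)$. Thus $u\in\mathcal S_K$ means $u\in\mathcal S_K(u)$. No constant below depends on $v$.

\medskip\noindent\emph{Step 1: bounds.} Let $u\in\mathcal S_K(v)$, $k\ge0$, $c\ge2K/\lambda$ and $w=(|u|-k)_+$. Formula \eqref{eq:chain} with $B(s)=\cosh(c(|s|-k)_+)-1$ gives
\begin{multline}\label{eq:cosh}
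\int_\Omega\bigl(\cosh(cw(\tau))-1\bigr)+cK\int_{Q_\tau}|\nabla w|^p\\
\le\int_\Omega B(y_0)+cK\int_{Q_\tau\cap\{w>0\}}\cosh(cw).
\end{multline}
For $k=0$, Gr\"onwall's inequality yields $\int_\Omega\cosh(cu(\tau))\le e^{cKT}|\Omega|\cosh(c\|y_0\|_\infty)$. Letting $c\to\infty$, we get $\|u\|_\infty\le\|y_0\|_\infty+KT$.

From now on let $c=2K/\lambda$. Then \eqref{eq:cosh} bounds $u$ in $X$, so $\partial_tu$ is bounded in $L^1(0,T;H^{-s}(\Omega))$ for $s>n/2+1$. By the Aubin--Lions--Simon lemma \cite[Corollary 4]{Sim}, these two bounds make $\bigcup_v\mathcal S_K(v)$ relatively compact in $L^1(Q)$.

Next fix $\tau$, let $k\ge\|y_0\|_\infty$, and put $A(k)=|Q_\tau\cap\{|u|>k\}|$. Up to time $\tau$, the right-hand side of \eqref{eq:cosh} is at most $CA(k)$. With $\ell=p(n+2)/n$, the parabolic Sobolev inequality \cite[Chapter I, Proposition 3.1]{DiB} reads
\[
\int_{Q_\tau}w^\ell\le C\Bigl(\int_{Q_\tau}|\nabla w|^p\Bigr)\Bigl(\esssup_{t<\tau}\int_\Omega w^2\Bigr)^{p/n}.
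\]
Hence $(k'-k)^\ell A(k')\le CA(k)^{1+p/n}$ for $k'>k$. By Stampacchia's lemma \cite[Chapter II, Lemma B.1]{KS}, $A$ vanishes at $k+CA(k)^{p/(n\ell)}$. Since $p/(n\ell)=1/(n+2)$, this proves (b).

\medskip\noindent\emph{Step 2: if $u_j\in\mathcal S_K(v_j)$ and $v_j\to v$ a.e., then a subsequence of $u_j$ converges in $X$.} We combine monotonicity with Young measures, in the spirit of \cite{DHM}. Along a subsequence, $u_j\to u$ a.e., $\int_Q|\nabla u_j|^p$ tends to some $L$, and $\nabla u_j$ generates a Young measure $\nu$ with barycenter $\nabla u$. We use the following fact \cite[Section 3]{Mul}. If $b_j\to b$ a.e., $G$ is Carath\'eodory, and the negative parts of $G(b_j,\nabla u_j)$ are equi-integrable, then
\begin{equation}\label{eq:lsc}
\int_Q\int G(b,z)\ud\nu(z)\le\liminf_j\int_QG(b_j,\nabla u_j).
\end{equation}
In particular, $L_0:=\int_Q\int|z|^p\ud\nu\le L$.

Let $B(s)=(\cosh(cs)-1)/c^2$, and define
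\[
H(s,v,v',z,q)=B''(s)\bigl(a(v,z)-a(v',q)\bigr)\cdot(z-q)-K|B'(s)|(2+|z|^p+|q|^p).
\]
Formula \eqref{eq:chain} for $u_i-u_j$, with $\tau\to T$, gives
\[
\int_QH(u_i-u_j,v_i,v_j,\nabla u_i,\nabla u_j)\le0.
\]
Since $B''\ge1$ and $K|B'|\le\lambda B''/2$, for bounded $s$ we have
\[
H\ge\tfrac\lambda2(|z|^p+|q|^p)-C\bigl[1+(1+|z|^{p-1})|q|+(1+|q|^{p-1})|z|\bigr].
\]
The product of a fixed $L^p$ function with a sequence bounded in $L^{p'}$ is equi-integrable, and likewise with $p$ and $p'$ exchanged. We may therefore apply \eqref{eq:lsc} twice. First we apply it to $H$, as $i\to\infty$ with $j$ fixed. Then we apply it to $\int H\ud\nu(z)-\frac\lambda2|q|^p$, as $j\to\infty$. The result is
\[
\int_Q\iint D(v,z,q)\ud\nu(z)\ud\nu(q)+\tfrac\lambda2(L-L_0)\le0.
\]
Both terms are nonnegative, so $\nu=\delta_{\nabla u}$ and $L=\int_Q|\nabla u|^p$. The gradients thus converge in measure and their norms converge, so they converge in $L^p$. Taking $v_j=u_j$ and using Step 1 proves (a).

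\medskip\noindent\emph{Step 3: existence.} For an integer $m\ge1$ and $v\in X$, put
\[
h_m(v)=T_m\bigl(\theta(v)g_1(v,\nabla v)+(1-\theta(v))g_0(v,\nabla v)\bigr).
\]
The operator $u\mapsto-\dv a(v,\nabla u)$ is monotone, hemicontinuous, of growth $p-1$, and coercive for the seminorm $\|\nabla u\|_p$ on $W^{1,p}_0(\Omega)\cap L^2(\Omega)$. Its Cauchy problem with source $h_m(v)$ and initial value $y_0$ therefore has a solution $\mathcal Tv$, see \cite[Chapter III, Proposition 4.1]{Sho}. Testing with $(\pm\mathcal Tv-\|y_0\|_\infty-mt)_+$ shows that it is bounded, so $\mathcal Tv\in\mathcal S_m(v)$. It is unique in $X_b$ by \eqref{eq:chain} with $B(s)=s^2$. Step 2 and this uniqueness show that $\mathcal T:X\to X$ is continuous.

Let $\mathcal K$ be the closed convex hull of $\mathcal T(X)$ in $X$. By Step 1 and Mazur's theorem, $\mathcal K$ is relatively compact in $L^1(Q)$. By Step 2, $\mathcal T(\mathcal K)$ is then relatively compact in $X$. Schauder's theorem gives a fixed point $u_m$.

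Since $|h_m(u_m)|\le K(1+|\nabla u_m|^p)$, we have $u_m\in\mathcal S_K$ for all $m$. By (a), a subsequence converges in $X$ to some $u\in X_b$. The continuity of $\theta$ and Vitali's theorem allow us to pass to the limit in the flux and in the source. This proves (c).\qed

\end{appendices}

\end{document}
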